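# The Minimax Rate of Stochastic Natural Gradient Variational Inference and a $\sqrt V$ Threshold for Mini-Batching

Claude

*Autonomous unpublished manuscript*

## Abstract

For conjugate likelihoods, stochastic natural gradient variational inference (NGVI) converges at the rate $\mathcal O(V/T)$, where $V$ bounds a norm-free gradient variance (Wu & Gardner, 2024). We determine how far this guarantee can be improved by any algorithm that makes $T$ rounds of $m$ stochastic gradient queries. When $T\ll\sqrt{V/\log(mV)}$, the minimax error is $(1+o(1))\sigma_TV$, where $\sigma_1=1$ and $\sigma_{t+1}=1-e^{-\sigma_t}$, so that $\sigma_T\sim2/T$. NGVI attains this error with one query per round. Hence mini-batching does not improve even the leading constant. Once $T$ exceeds $\sqrt V$ by logarithmic factors, however, mini-batch NGVI attains the near-optimal error $\tilde{\mathcal O}(V/(mT))$ in every exponential family. Together, these results give the number of rounds needed for every accuracy and batch size, up to logarithms.

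## 1 Introduction

Natural gradient variational inference (NGVI) fits a variational distribution by natural gradient descent (NGD) on the evidence lower bound (ELBO) (Amari, 1998; Hoffman et al., 2013). With a conjugate likelihood and exact gradients, a single step recovers the posterior. All of the difficulty therefore comes from gradient noise. Wu & Gardner (2024) measure this noise by the norm-free variance of Hanzely & Richtárik (2021). If that variance is at most $V$, they obtain an ELBO gap of $\mathcal O(V/T)$ after $T$ steps, in every exponential family and from every initialization.

Euclidean intuition suggests a large improvement. Averaging $m$ independent gradients should divide the variance by $m$. Since an exact step solves the problem, one step with a large batch should nearly solve it. Existing mini-batch analyses support this intuition only under additional hypotheses, such as a strongly convex mirror map (Hanzely & Richtárik, 2021) or an assumed $1/m$ decay of the variance (Guilmeau et al., 2026).

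We show that the intuition fails for the first $\sqrt V$ rounds and holds afterwards. Up to logarithms, the best achievable error is
$$
\frac VT\quad\text{if }T\ll\sqrt V,\qquad\qquad \frac V{mT}\quad\text{if }T\gg\sqrt V .
$$
The transition is abrupt. With $m=V^{10}$, no algorithm can guarantee an error below about $2V^{0.51}$ after $V^{0.49}$ rounds. After $V^{0.51}$ rounds, mini-batch NGVI has error $\tilde{\mathcal O}(V^{-9.51})$.

Before the transition, we find the exact leading constant for each $T$. The lower bound covers all randomized algorithms, with unlimited computation and full knowledge of the family. It also shows that the constant stated by Wu & Gardner (2024) needs a correction. With that correction, their algorithm is asymptotically optimal, constant included, when the variance is bounded only at the step size in use.

The speedup after the transition is specific to exponential families. For general mirror maps, our lower bound extends to all $T$. Thus, the speedup cannot be derived from relative smoothness and relative strong convexity alone.

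## 2 Background

**Notation.** We write $\mathrm{KL}(q,q')=\mathbb E_q\log(q/q')$, $x_+=\max\{x,0\}$ and $[m]=\{1,\dots,m\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Conjugate Exponential Families

Consider a regular minimal exponential family
$$
q_\eta(z)=h(z)\exp\big(\langle\phi(z),\eta\rangle-A(\eta)\big),\qquad\eta\in\mathcal D .
$$
The domain $\mathcal D$ is open and convex, and so is the set of expectation parameters $\omega=\nabla A(\eta)$ (Wainwright & Jordan, 2008). Conjugacy means that the posterior is $q^*=q_{\eta^*}$ for some $\eta^*\in\mathcal D$. Define
$$
R(\eta)=\mathrm{KL}(q_\eta,q^*),\qquad I(\eta)=\mathrm{KL}(q^*,q_\eta).
$$
The ELBO gap equals $R$, and we call it the *error*. The function $R$ is convex in $\omega$, the function $I$ is convex in $\eta$, and
$$
\nabla I(\eta)=\omega-\omega^*,\qquad I(\eta)+R(\eta)=\langle\eta-\eta^*,\omega-\omega^*\rangle.\tag{1}
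$$

### 2.2 Stochastic Natural Gradients

The natural gradient of the negative ELBO is $\eta-\eta^*$. We write a stochastic natural gradient as $\eta-X$ and call $X$ the *answer* to the query $\eta$. The law of $X$ may depend on $\eta$, as it does for Monte Carlo estimators. The stochastic and exact NGD steps of size $\gamma$ are
$$
\eta_\gamma=(1-\gamma)\eta+\gamma X,\qquad\eta_{\gamma,*}=(1-\gamma)\eta+\gamma\eta^* .
$$
We use the same subscripts for the corresponding distributions and expectation parameters.

**Definition 1** (Hanzely & Richtárik, 2021). The gradient variance is
$$
v(\eta,\gamma)=\frac1\gamma\mathbb E\langle X-\eta^*,\omega_\gamma-\omega_{\gamma,*}\rangle=\frac1{\gamma^2}\mathbb E\big[\mathrm{KL}(q_\gamma,q_{\gamma,*})+\mathrm{KL}(q_{\gamma,*},q_\gamma)\big].\tag{2}
$$

**Assumption 1.** For every $\eta\in\mathcal D$:

1. $X\in\mathcal D$ almost surely;
2. $\mathbb EX=\eta^*$;
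3. $v(\eta,\gamma)\le V$ for all $\gamma\in(0,1]$.

These are the three conditions of Wu & Gardner (2024), imposed at every point and step size. Our upper bounds use them only at the points visited.

**Definition 2.** An *instance* consists of a family, a posterior and an estimator. A *$(T,m)$-algorithm* knows the family and $V$. In each of $T$ rounds, it chooses $m$ queries, using earlier answers and private randomness, and receives an independent answer to each. It then outputs a member $\hat q$ of the family.

## 3 The Minimax Rate

Define
$$
\sigma_1=1,\qquad\sigma_{t+1}=1-e^{-\sigma_t}.
$$
The increments of $1/\sigma_t$ lie in $[\frac12,1]$ and tend to $\frac12$. Hence $1/T\le\sigma_T\le2/(T+1)$ and $T\sigma_T\to2$.

The optimal algorithm is NGD with step sizes $\sigma_t$, where the averaging runs along each step. Start from any $\eta_0$, let $X_t$ be the answer at $\eta_{t-1}$, and set $\eta_t=(1-\sigma_t)\eta_{t-1}+\sigma_tX_t$. Put $\bar\omega_1=\nabla A(\eta_1)$ and, for $t\ge2$,
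$$
\bar\omega_t=(1-\sigma_t)\Big[\bar\omega_{t-1}+\int_0^{\sigma_t}\nabla A\big((1-s)\eta_{t-1}+sX_t\big)\frac{ds}{(1-s)^2}\Big].\tag{3}
$$
The weights in (3) sum to one.

**Theorem 1.** *Under Assumption 1, the distribution $\bar q_T$ represented by $\bar\omega_T$ satisfies $\mathbb E\,\mathrm{KL}(\bar q_T,q^*)\le\sigma_TV$.*

Our main result matches this bound, even when the algorithm may make many queries per round.

**Theorem 2.** *Let $V\ge2$, $T,m\ge1$ and $\Lambda=\log(96m^2V^6)$. There is a random instance on a fixed categorical family, satisfying Assumption 1 surely, on which every $(T,m)$-algorithm has*
$$
\mathrm{KL}(\hat q,q^*)\ge\sigma_TV-5\sqrt{V\Lambda}
$$
*with probability at least $1-1/V$.*

Consequently, the minimax expected error lies in
$$
\big[\sigma_TV-6\sqrt{V\Lambda},\ \sigma_TV\big].\tag{4}
$$
The two ends agree to leading order whenever $T\ll\sqrt{V/\Lambda}$. For fixed $T$, even $e^{o(V)}$ queries per round are asymptotically no better than one.

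**The Hard Instance.** The posterior concentrates on the innermost of a chain of random nested sets. A typical answer reveals the next few sets and overstates the log likelihood on them. A rare answer cancels the bias, but it is too rare to be observed. The variance stays small because a step of size $\gamma$ puts almost all its mass on states whose log likelihood is overstated by at most $\gamma V$. Queries made in the same round know the same part of the chain, so together they reveal no more than one well-chosen query.

**The Constant of Wu & Gardner.** In our indexing, their Theorem 1 states the bound $V/(T+1)$ after $T$ steps. By (4), this fails for every fixed $T$ once $V$ is large. The cause is an arithmetic slip in the arXiv version of June 2024: the sum $\sum_t(t+1)\gamma_tV$ equals $2V\sum_t\frac{t+1}{t+2}$, but is written with $\frac12$ in place of $2$. Their argument gives $4V/(T+1)$, and the order of their rate is unaffected.

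Their theorem bounds the variance only at the step size actually taken. To model this, call an estimator *step-aware* if it receives a pair $(\eta,\gamma)$ with $\gamma\in(0,1]$. It must satisfy $\mathbb EX=\eta^*$, but $\eta_\gamma\in\mathcal D$ and $v(\eta,\gamma)\le V$ are required only for that $\gamma$. Define
$$
\rho_0=2,\qquad\rho_t=\rho_{t-1}-\rho_{t-1}^2/4 .
$$
Since $1/\rho_t-1/\rho_{t-1}=1/(4-\rho_{t-1})$, we have $\rho_T\le4/T$ and $T\rho_T\to4$.

**Theorem 3.** *For step-aware estimators, NGD with $\gamma_t=\rho_{t-1}/2$ and $\bar\omega_t=(1-\gamma_t)\bar\omega_{t-1}+\gamma_t\omega_t$ has expected error at most $\rho_TV$. Conversely, Theorem 2 holds for step-aware estimators with $\rho_T$ in place of $\sigma_T$.*

Thus, in this model, the corrected constant $4$ is optimal among all algorithms.

## 4 When Mini-Batching Helps

Theorem 2 becomes vacuous near $T=\sqrt V$. We now show that the problem itself changes there.

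Let $L=2\log(emT)$. *Mini-batch NGVI* replaces $X$ by the mean of $m$ answers at the current iterate. It takes one step of size $1$, followed by $T-1$ steps of size $s=2L/T$. It outputs an iterate drawn uniformly from the last $\lfloor T/2\rfloor$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds with $V\ge1$, and $T\ge CL^3\sqrt V$. Then, with probability at least $0.9$, mini-batch NGVI satisfies*
$$
\mathrm{KL}(\hat q,q^*)\le\frac{CL^3V}{mT}.
$$

The bound does not depend on the family, its dimension or the initialization. The proof uses the fact that $A$ is the logarithm of a moment generating function. Averaging always divides the second moment of the noise under $q_\eta$ by $m$. For steps below $1/\sqrt V$, Assumption 1 also controls an exponential moment. A step smaller by a further factor $L$ is therefore governed by the second moment.

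**Corollary 1.** *Let $V\ge2$ and $0<\varepsilon\le V$. Under Assumption 1, the number of rounds necessary and sufficient to guarantee error at most $\varepsilon$ with probability $0.9$ is*
$$
\tilde\Theta\Big(\min\Big\{\frac V\varepsilon,\sqrt V\Big\}+\frac V{m\varepsilon}\Big),
$$
*where $\tilde\Theta$ hides powers of $\log(mV(1+1/\varepsilon))$.*

**Remark 1** (General Mirror Maps). Replace $A$ by $\alpha A$, which need not be a log-partition function. The objective remains $1$-smooth and $1$-strongly convex relative to the new mirror map, while the error and the variance are both multiplied by $\alpha$. Apply (4) with variance $V/\alpha$ and let $\alpha\to0$. The lower bound becomes $\sigma_TV$. The proof of Theorem 1 uses only convexity and (1), so it still applies. Over general mirror maps, the minimax error is therefore *exactly* $\sigma_TV$ for every $T$ and $m$, and mini-batching never helps.

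**Remark 2** (Data Sub-Sampling). The lower bound uses noise that depends on the query. In sub-sampled Bayesian linear regression, $X$ takes finitely many values and its law does not depend on $\eta$. Such estimators admit a leave-one-out argument in the manner of Bousquet & Elisseeff (2002). For $m\ge2$, the batch mean $\bar X$ is a step of size $1/m$, with answer $X_i$, from the mean of the other answers. Hence $\mathbb E\langle X_i-\eta^*,\nabla A(\bar X)-\omega^*\rangle\le V/m$. Averaging over $i$ and using (1) gives expected error at most $V/m$ in one round.

## 5 Related Work

The closest work is Wu & Gardner (2024), which builds on the stochastic mirror descent analysis of Hanzely & Richtárik (2021). The upper bound in Theorem 3 is that analysis with optimized step sizes. Other norm-free variances are studied by Dragomir et al. (2021) and Hendrikx (2024). Guilmeau et al. (2026) bound $\mathrm{KL}(q^*,q)$ for several step and batch schedules. Their general mini-batch rates take a $1/m$ variance decay as a hypothesis, which they verify for two Gaussian estimators. Theorem 4 assumes a bound for a single draw and controls the ELBO gap. Sun et al. (2025) use Definition 1 for non-conjugate mean-field models.

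Among lower bounds, Dragomir et al. (2022) show that deterministic Bregman methods cannot be accelerated when the mirror map is accessed through an oracle. In our problem the mirror map is known, and the noiseless case takes one step. Park et al. (2026) prove a query lower bound for Gaussian variational inference in terms of the condition number of the target. We know of no earlier lower bound on the number of rounds under Definition 1.

Several of our proof ideas have precedents. Revealing a hidden structure one layer per round goes back to Nemirovski (1994); see also Balkanski & Singer (2018). Hiding information in the rare outcomes of an unbiased estimator is the device of Arjevani et al. (2023). Separating the largest summands in Lemma 4 follows the truncation method of Fuk & Nagaev (1971). A square-root number of steps also appears, for a different problem, in the annealing schedules of Štefankovič et al. (2009).

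## 6 Conclusion

Under a bound $V$ on the norm-free variance, single-sample NGVI is minimax optimal for about $\sqrt V$ rounds, even against algorithms with very large batches. Afterwards, mini-batch NGVI attains a linear speedup up to logarithms. Our hard instances use a very large finite state space and query-dependent noise. They settle the guarantee over all conjugate families, but leave room for better bounds in particular families such as Gaussians. The logarithmic factors at the transition also remain open.

## A Proof of Theorem 1

Fix a query $\eta$ and its answer $X$. The path $\eta_s=(1-s)\eta+sX$ satisfies $(1-s)\frac{d}{ds}\eta_s=X-\eta_s$. By (1),
$$
\frac d{ds}\frac{I(\eta_s)}{1-s}=\frac{\langle\omega_s-\omega^*,X-\eta_s\rangle+I(\eta_s)}{(1-s)^2}=\frac{\langle\omega_s-\omega^*,X-\eta^*\rangle-R(\eta_s)}{(1-s)^2}.
$$
The last inner product is the sum of the nonnegative term $\langle\omega_s-\omega_{s,*},X-\eta^*\rangle$ and an integrable term of mean zero. Thus Fubini's theorem applies, and its expectation is $s\,v(\eta,s)\le sV$. Integrating up to $\gamma<1$ gives
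$$
\mathbb E\Big[I(\eta_\gamma)+(1-\gamma)\int_0^\gamma\frac{R(\eta_s)\,ds}{(1-s)^2}\Big]\le(1-\gamma)I(\eta)+V\big[\gamma+(1-\gamma)\log(1-\gamma)\big].
$$

Let $\Phi_t=\mathbb E[I(\eta_t)+\mathrm{KL}(\bar q_t,q^*)]$. By (2), $\Phi_1=v(\eta_0,1)\le\sigma_1V$. For $t\ge2$,
$$
\begin{aligned}
\Phi_t&\le(1-\sigma_t)\Phi_{t-1}+V\big[\sigma_t+(1-\sigma_t)\log(1-\sigma_t)\big]\\
&=\sigma_tV+(1-\sigma_t)(\Phi_{t-1}-\sigma_{t-1}V).
\end{aligned}
$$
The first line uses (3) and the convexity of the error in $\omega$. The second uses $\log(1-\sigma_t)=-\sigma_{t-1}$. Induction gives $\Phi_T\le\sigma_TV$. ∎

## B Proof of Theorem 2

**Roadmap.** We first construct the instance. Lemma 1 verifies Assumption 1, and Lemma 2 shows that the algorithm misses the innermost set. We then compute the cost of missing it.

If $T>\sqrt{V/\Lambda}$, then $\sigma_TV\le2\sqrt{V\Lambda}$ and there is nothing to prove. Otherwise, set
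$$
n=\Big\lfloor\frac{\sqrt{V/\Lambda}}T\Big\rfloor,\quad K=nT,\quad U=V-1,\quad p=\frac1{4mV^2},\quad\tau=\frac p{6V^2}.
$$
Then $n\ge1$, $K\le V$ and $p\tau=e^{-\Lambda}$.

### B.1 Construction

**Levels.** Let $u_0=n$ and $u_t=1-(1+u_{t-1}/n)^{-n}$. We claim that
$$
u_t\ge\frac n{n+1}\sigma_t\qquad(t\ge1).\tag{5}
$$
For $t=1$, this reads $1-2^{-n}\ge n/(n+1)$. The induction step follows from monotonicity and
$$
1-\Big(1+\frac\sigma{n+1}\Big)^{-n}=\frac n{n+1}\int_0^\sigma\Big(1+\frac x{n+1}\Big)^{-n-1}dx\ge\frac n{n+1}(1-e^{-\sigma}).
$$

For $t\in[T]$ and $0\le i\le n$, define
$$
s_{t,i}=1-\Big(1+\frac{u_{t-1}}n\Big)^{-i},\qquad x_{t,i}=-Uu_{t-1}\Big(1-\frac in\Big),\qquad c_{(t-1)n+i}=Us_{t,i}-x_{t,i}.
$$
The two definitions of $c_{tn}$ agree, since both equal $Uu_t$. Using $s_{t,i}-s_{t,i-1}=(1-s_{t,i})u_{t-1}/n$, we obtain
$$
c_{k-1}-c_k=s_{t,i}\,(x_{t,i}-x_{t,i-1})>0\qquad\text{for }k=(t-1)n+i,\ i\in[n].\tag{6}
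$$
Moreover, $u_{t-1}/n\ge1/((n+1)T)$ by (5) and $u_0=n$. Hence
$$
s_{t,1}\ge\frac1{(n+1)T+1}\ge\frac1{3V}.\tag{7}
$$

**The Posterior.** We use the categorical family on $[N]$, with $N$ chosen below. A natural parameter is a function on $[N]$ modulo constants, and $q_\eta\propto e^\eta$. Our answers are specific representatives of such classes, which can only help the algorithm.

Let $B_0=[N]$. For $k\in[K+1]$, form $B_k$ by keeping each element of $B_{k-1}$ independently with probability
$$
\pi_k=p\tau e^{-(c_{k-1}-c_k)}\quad(k\le K),\qquad\pi_{K+1}=p\tau .
$$
Set $\eta^*=-c_k$ on $B_k\setminus B_{k+1}$ for $0\le k\le K$, and $\eta^*=0$ on $B_{K+1}$. This is the posterior for a uniform prior and the likelihood $e^{\eta^*(z)}\in(0,1]$.

Each $|B_k|$ is binomial with mean $N\pi_1\cdots\pi_k$. Choose $N$ so large that, with probability at least $1-p$, all these sizes are within a factor $2$ of their means.

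**The Estimator.** For $t\in[T]$, write $j=(t-1)n$ and define
$$
Y_t=\begin{cases}\eta^*&\text{outside }B_j,\\ x_{t,i}&\text{on }B_{j+i}\setminus B_{j+i+1},\quad0\le i<n,\\ 0&\text{on }B_{j+n}.\end{cases}
$$
The difference $M_t=Y_t-\eta^*$ vanishes outside $B_{j+1}$ and equals $Us_{t,i}$ on $B_{j+i}\setminus B_{j+i+1}$ for $i\le n$. Everywhere, $0\le M_t\le Us_{t,n}\le V$.

Call a query $\eta$ *$t$-generic* if
$$
\sum_{z\in B_k}e^{\beta\eta(z)}\le\frac{\pi_k}p\sum_{z\in B_{k-1}}e^{\beta\eta(z)}\qquad\text{for all }\beta\in[0,1]\text{ and }j<k\le j+n.\tag{8}
$$
Both $Y_t$ and the set of $t$-generic queries are determined by $B_1,\dots,B_{tn}$.

Given $\eta$, let $t$ be the smallest index for which it is $t$-generic. The answer is
$$
X=\begin{cases}Y_t&\text{with probability }1-p,\\ Y_t-M_t/p&\text{with probability }p.\end{cases}\tag{9}
$$
If no such index exists, the answer is $X=\eta^*$.

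### B.2 The Variance Bound

**Lemma 1.** *For every realization of the sets, the estimator satisfies Assumption 1.*

*Proof.* Only (9) needs attention. The domain is the whole space, and $\mathbb EX=Y_t-M_t=\eta^*$. Fix $\gamma\in(0,1]$ and drop the subscript $t$. The two possible steps give
$$
q^+\propto e^{(1-\gamma)\eta+\gamma Y},\qquad q^-\propto q^+e^{-\gamma M/p}.
$$
By unbiasedness, $v(\eta,\gamma)=\frac{1-p}\gamma(\mathbb E_{q^+}M-\mathbb E_{q^-}M)$. Since $M\ge0$, the normalizer $\mathbb E_{q^+}e^{-\gamma M/p}$ is at most one. Hence
$$
\mathbb E_{q^-}M\ge\mathbb E_{q^+}[Me^{-\gamma M/p}]\ge\mathbb E_{q^+}M-\frac\gamma p\mathbb E_{q^+}M^2 .
$$
Together with $\mathbb E_{q^-}M\ge0$, this gives
$$
v(\eta,\gamma)\le\min\Big\{\frac{\mathbb E_{q^+}M}\gamma,\ \frac{\mathbb E_{q^+}M^2}p\Big\}.\tag{10}
$$

If $\gamma\ge s_n$, then $M\le\gamma U$ and we are done. Otherwise, choose $i\in[n]$ with $s_{i-1}\le\gamma<s_i$, and put
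$$
w_l=e^{\gamma x_l}\sum_{z\in B_{j+l}}e^{(1-\gamma)\eta(z)},\qquad0\le l\le n .
$$
For $l\ge i$, equations (6) and (8) give
$$
w_l\le\tau e^{(\gamma-s_l)(x_l-x_{l-1})}w_{l-1}\le\tau w_{l-1}.
$$
The unnormalized $q^+$-mass of $B_{j+i}$ is thus at most $\sum_{l=i}^nw_l\le2\tau w_{i-1}$. The total mass is at least $w_{i-1}$, because $Y\ge x_{i-1}$ on $B_{j+i-1}$. Therefore $q^+(B_{j+i})\le2\tau$.

If $i=1$, then $M$ vanishes outside $B_{j+1}$, and the second bound in (10) is at most $2\tau V^2/p=1/3$. If $i\ge2$, then $M\le\gamma U$ outside $B_{j+i}$, and $\gamma\ge1/(3V)$ by (7). The first bound in (10) is then at most
$$
U+\frac{2\tau V}\gamma\le U+6\tau V^2\le V.\qquad∎
$$

### B.3 One Block of Levels per Round

**Lemma 2.** *Every $(T,m)$-algorithm has $\hat q(B_{K+1})\le\tau$ with probability at least $1-(mT(n+1)+1)p$.*

*Proof.* Consider an idealized run with the same private randomness. A query in round $r$ receives $Y_t$, where $t$ is the smallest index in $[r]$ for which the query is $t$-generic, or $t=r$ if there is none. By induction, the answers in the first $r$ rounds depend only on the private randomness and $B_1,\dots,B_{rn}$.

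Fix a query $\eta$ in round $r$ of this run and an index $(r-1)n<k\le rn$. Condition on the private randomness and $B_1,\dots,B_{k-1}$, which determine $\eta$. List the elements of $B_{k-1}$ in decreasing order of $\eta$. Their indicators of membership in $B_k$ are independent Bernoulli$(\pi_k)$ variables.

The running averages of these indicators form a nonnegative reversed martingale with mean $\pi_k$. By Doob's maximal inequality, all of them are at most $\pi_k/p$ with probability at least $1-p$. For every $\beta\ge0$, the weights $e^{\beta\eta(z)}$ are nonincreasing along the list, so they are a nonnegative combination of indicators of prefixes. On this event, the inequality in (8) holds for this $k$ and all $\beta$ at once. Thus $\eta$ fails to be $r$-generic with probability at most $np$.

Suppose every query in each round $r$ is $r$-generic, and none of the $mT$ coins in (9) selects the rare answer. Then the real and idealized runs coincide. This fails with probability at most $mT(n+1)p$.

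Finally, the idealized output depends only on the private randomness and $B_1,\dots,B_K$. Its expected mass on $B_{K+1}$ is at most $\pi_{K+1}=p\tau$. By Markov's inequality, this mass exceeds $\tau$ with probability at most $p$. ∎

### B.4 The Error

Except with probability $(mT(n+1)+2)p\le4mKp\le1/V$, the conclusion of Lemma 2 holds and all set sizes are within a factor $2$ of their means. Let $S=[N]\setminus B_{K+1}$. On this event,
$$
q^*(S)\le\sum_{k=0}^K\frac{|B_k|e^{-c_k}}{|B_{K+1}|}\le4\sum_{k=0}^Ke^{-c_K+(K+1-k)\Lambda}\le8e^{-c_K+(K+1)\Lambda}.
$$
The data processing inequality gives
$$
\mathrm{KL}(\hat q,q^*)\ge\hat q(S)\log\frac1{q^*(S)}-\log2\ge c_K-(K+1)\Lambda-3,\tag{11}
$$
where we used $\hat q(S)\ge1-\tau$, $c_K\le V$ and $\tau V+\log16\le3$.

By (5) and the choice of $n$,
$$
c_K=Uu_T\ge\sigma_TV-\frac{2V}{(n+1)T}-1\ge\sigma_TV-2\sqrt{V\Lambda}-1 .
$$
Also, $(K+1)\Lambda\le2\sqrt{V\Lambda}$ and $4\le\sqrt{V\Lambda}$. Substituting into (11) completes the proof. ∎

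## C One-Step Identities and Proof of Theorem 3

Fix a query $\eta$, and let $q=q_\eta$ and $f=\log(q^*/q)$. For an affine function $g$ of $\phi$, define
$$
\Psi(g)=\log\mathbb E_qe^g,\qquad q[g]=q\,e^{g-\Psi(g)}.
$$
The function $\Psi$ is convex and lower semicontinuous. Associate with $X$ the function $\xi(z)=\langle X-\eta^*,\phi(z)-\omega\rangle$. Then $q_{\gamma,*}=q[\gamma f]$ and $q_\gamma=q[\gamma(f+\xi)]$. Put
$$
a_\gamma=-\Psi(\gamma f),\qquad\Delta_\gamma(\xi)=\mathrm{KL}(q_{\gamma,*},q_\gamma),\qquad\Delta'_\gamma(\xi)=\mathrm{KL}(q_\gamma,q_{\gamma,*}).
$$
The map $\gamma\mapsto a_\gamma$ is concave with $a_0=a_1=0$, so it is nonnegative on $[0,1]$.

**Lemma 3.** *If $\mathbb EX=\eta^*$, $\gamma\in(0,1]$ and $\eta_\gamma\in\mathcal D$ almost surely, then*
$$
\Psi(\gamma(f+\xi))=-a_\gamma+\gamma\,\mathbb E_{q[\gamma f]}\xi+\Delta_\gamma(\xi),\tag{12}
$$
$$
\mathbb EI(\eta_\gamma)=(1-\gamma)I(\eta)-a_\gamma+\mathbb E\Delta_\gamma(\xi),\tag{13}
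$$
$$
\gamma R(\eta_\gamma)\le a_\gamma+\Delta'_\gamma(\xi).\tag{14}
$$

*Proof.* Expanding $\Delta_\gamma$ gives (12). Expanding $I$ gives
$$
I(\eta_\gamma)=(1-\gamma)I(\eta)-\gamma\,\mathbb E_{q^*}\xi+\Psi(\gamma(f+\xi)).
$$
Substitute (12). The terms linear in $\xi$ have mean zero, which proves (13). Finally, $\log q_{\gamma,*}=(1-\gamma)\log q+\gamma\log q^*+a_\gamma$ implies
$$
\Delta'_\gamma(\xi)=(1-\gamma)\mathrm{KL}(q_\gamma,q)+\gamma R(\eta_\gamma)-a_\gamma,
$$
which proves (14). ∎

**Upper Bound in Theorem 3.** Adding (13) to the expectation of (14), and using (2), recovers the descent inequality of Hanzely & Richtárik (2021):
$$
\mathbb E[I(\eta_\gamma)+\gamma R(\eta_\gamma)]\le(1-\gamma)I(\eta)+\gamma^2V .
$$
With $\Phi_t$ as in Appendix A, we get $\Phi_1\le V$ and $\Phi_t\le(1-\gamma_t)\Phi_{t-1}+\gamma_t^2V$. The choice $\gamma_t=\rho_{t-1}/2$ gives $\Phi_T\le\rho_TV$. The choice $\gamma_t=2/(t+1)$, which is the algorithm of Wu & Gardner (2024), gives $\Phi_T\le4V/(T+1)$.

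**Lower Bound in Theorem 3.** Since $\rho_T\le4/T$, we may again assume $T\le\sqrt{V/\Lambda}$. Repeat the construction of Appendix B with $n=1$, $K=T$ and $c_t=U\rho_t$. For a query $(\eta,\gamma)$, use (9) with
$$
Y_t=0\ \text{ on }B_t,\qquad Y_t=\eta^*+\min\{\gamma U,c_{t-1}\}\ \text{ outside }B_t .
$$
Now $M_t=Y_t-\eta^*$ lies in $[0,\gamma U]$ outside $B_t$ and in $[0,V]$ on $B_t$. On $B_{t-1}$ we have $Y_t\ge-(c_{t-1}-\gamma U)_+$, and
$$
\gamma(c_{t-1}-\gamma U)_+\le\frac{c_{t-1}^2}{4U}=c_{t-1}-c_t .
$$
Hence (8) implies $q^+(B_t)\le\tau$.

If $\gamma\ge\tau V$, the first bound in (10) is at most $U+\tau V/\gamma\le V$. Otherwise, the second bound is at most $(\tau^2V^4+\tau V^2)/p\le1$. The estimator is therefore valid.

For a given $\gamma$, the function $Y_t$ is determined by $B_1,\dots,B_t$. Thus Lemma 2 and (11) apply unchanged. The error is at least $U\rho_T-(T+1)\Lambda-3\ge\rho_TV-5\sqrt{V\Lambda}$. ∎

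## D Proofs for §4

**Roadmap.** Lemma 4 shows that a batch mean rarely has a large exponential moment. Lemma 5 uses this to show that a small mini-batch step stays close to the exact step. Theorem 4 then follows from Lemma 3.

### D.1 A Tail Bound for Batch Means

**Lemma 4.** *Let $\Psi$ be a convex, lower semicontinuous function on a finite-dimensional space, with $\Psi(0)=0$. Let $F_1,\dots,F_m$ be i.i.d., with average $\bar F$. Suppose $\beta^2W\le1$ and*
$$
\mathbb E\big(\Psi(\gamma F_1)-\tfrac12\big)_+\le\gamma^2W\qquad\text{for all }0<\gamma\le\beta .
$$
*Then $\mathbb E(\Psi(\gamma\bar F)-1)_+\le8\gamma^2W/m$ for all $0<\gamma\le\beta/16$.*

*Proof.* Let $y_i$ be the smallest $y\ge1$ with $\Psi(\beta F_i/y)\le1$. It exists almost surely, by convexity and lower semicontinuity. Markov's inequality gives $\mathbb P(y_i>y)\le2/y^2$ for $y\ge1$, so $\mathbb Ey_i\le3$.

For a fixed $S\subseteq[m]$, let $k(S)$ be the least number of indices that must be deleted from $S$ so that the remaining $y_i$ sum to at most $8m$. Then
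$$
k(S)\le\#\{i:y_i>\sqrt m\}+m\cdot\mathbf 1\Big\{\sum_{i=1}^m\min(y_i,\sqrt m)>8m\Big\}.
$$
The first term has mean at most $2$. Since $e^x\le1+2x$ on $[0,1]$,
$$
\mathbb E\exp\Big(\frac1{\sqrt m}\sum_{i=1}^m\min(y_i,\sqrt m)\Big)\le e^{6\sqrt m}.
$$
The event in the second term therefore has probability at most $e^{-2\sqrt m}\le1/m$. Hence $\mathbb Ek(S)\le3$.

Set $k_i=1+k([m]\setminus\{i\})$. This variable is independent of $F_i$, and it satisfies $k([m])\le k_i\le m$ and $\mathbb Ek_i\le4$. Let $J$ be an optimal set of deleted indices for $[m]$, and write
$$
\gamma\bar F=\sum_{i\notin J}\frac{\gamma y_i}{\beta m}\cdot\frac{\beta F_i}{y_i}+\sum_{i\in J}\frac1{2k_i}\cdot\frac{2k_i\gamma F_i}m .
$$
The weights in each sum total at most $\frac12$. Placing the remaining weight on $0$ and using convexity gives
$$
(\Psi(\gamma\bar F)-1)_+\le\sum_{i=1}^m\frac1{2k_i}\Big(\Psi\Big(\frac{2k_i\gamma F_i}m\Big)-1\Big)_+ .
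$$
Since $2k_i\gamma/m\le\beta$, the $i$-th term has conditional mean at most $2k_i\gamma^2W/m^2$ given $k_i$. Taking expectations and summing proves the claim. ∎

### D.2 One Mini-Batch Step

We use the notation of Appendix C. Let $\xi_1,\dots,\xi_m$ correspond to $m$ answers at $\eta$, and let $F_i=f+\xi_i$. Denote their averages by $\bar\xi$ and $\bar F$. For a step of size $s$, abbreviate
$$
a=a_s,\qquad\Delta=\Delta_s(\bar\xi),\qquad\Delta'=\Delta'_s(\bar\xi),\qquad\delta=\frac{L^2s^2V}m+e^{-L}.
$$

**Lemma 5.** *Suppose Assumption 1 holds with $V\ge1$. If $L\ge2$, $0<s\le1/(48L\sqrt V)$ and $a\le1/(16L)$, then*
$$
\mathbb E\Delta+\mathbb E\min\{1,\Delta'\}\le C\delta .
$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(q)$. As $\gamma\to0$, the nonnegative quantity $\gamma^{-1}\langle X-\eta^*,\omega_\gamma-\omega_{\gamma,*}\rangle$ converges to $\langle X-\eta^*,\nabla^2A(\eta)(X-\eta^*)\rangle=\|\xi\|^2$. Fatou's lemma, followed by independence and unbiasedness, gives
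$$
\mathbb E\|\xi_i\|^2\le V,\qquad\mathbb E\|\bar\xi\|^2\le V/m.\tag{15}
$$

*Exponential moments.* Let $\beta=16Ls\le1/(3\sqrt V)$. Concavity gives $a_\gamma\le\gamma a/s$ for $s\le\gamma\le\beta$, and $a_\gamma\le a/(1-s)$ for $\gamma<s$. Thus $a_\gamma\le1$ on $[0,\beta]$.

For such $\gamma$, the density of $q[\gamma f]$ with respect to $q$ has squared norm $e^{2a_\gamma-a_{2\gamma}}\le8$. By Cauchy–Schwarz and $|x|\le\frac12+\frac12x^2$, every $\xi$ satisfies
$$
\gamma\,|\mathbb E_{q[\gamma f]}\xi|\le\tfrac12+4\gamma^2\|\xi\|^2.\tag{16}
$$
Combining (2), (12), (15) and (16) yields $\mathbb E(\Psi(\gamma F_i)-\frac12)_+\le5\gamma^2V$. Lemma 4 applies with $W=5V$, and gives
$$
\mathbb E(\Psi(\gamma\bar F)-1)_+\le40\gamma^2V/m\qquad\text{for }0<\gamma\le Ls.\tag{17}
$$
In particular, the event $G=\{\Psi(Ls\bar F)\le2\}$ has $\mathbb P(G^c)\le40\delta$.

*Outside $G$.* By (12) and (16),
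$$
\Delta\le(\Psi(s\bar F)-1)_++2+4s^2\|\bar\xi\|^2 .
$$
Hence (15) and (17) give $\mathbb E[(\Delta+1)\mathbf 1_{G^c}]\le C\delta$.

*On $G$.* For all real $x$ and $y$,
$$
\begin{aligned}
(e^x-e^y)(x-y)&\le e(x-y)^2+|x-y|\big(e^x\mathbf 1_{x>1}+e^y\mathbf 1_{y>1}\big)\\
&\le4(x-y)^2+\tfrac12e^{2-L}\big(e^{Lx}+e^{Ly}\big).
\end{aligned}
$$
The first line separates the cases $\max\{x,y\}\le1$ and $\max\{x,y\}>1$. The second uses the AM–GM inequality and $e^{2x}\mathbf 1_{x>1}\le e^{2-L}e^{Lx}$.

Take $x=s\bar F(z)$ and $y=sf(z)$, and integrate against $q$. We have $\mathbb E_qe^{Lsf}\le1$, and $\mathbb E_qe^{Ls\bar F}\le e^2$ on $G$. So, on $G$,
$$
H:=\mathbb E_q\big[(e^{s\bar F}-e^{sf})\,s\bar\xi\big]\le4s^2\|\bar\xi\|^2+31e^{-L}.
$$
By (15), $\mathbb E[H\mathbf 1_G]\le C\delta$.

It remains to compare $H$ with the two divergences. Let $Z=e^{-a}\ge\frac12$ and $Z'=e^{\Psi(s\bar F)}$. Since $s\bar\xi=\log(q[s\bar F]/q[sf])+\log(Z'/Z)$,
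$$
H=Z\Delta+Z'\Delta'+(Z'-Z)\log(Z'/Z).
$$
All three terms are nonnegative, so $\Delta\le2H$. If $Z'\ge\frac14$, then $\Delta'\le4H$. Otherwise, the last term is at least $\frac14\log2\ge\frac16$. In both cases $\min\{1,\Delta'\}\le6H$. Adding the contributions of $G$ and $G^c$ completes the proof. ∎

### D.3 Proof of Theorem 4

Recall that $L=2\log(emT)$ and $s=2L/T$. The hypothesis on $T$ ensures $s\le1/(48L\sqrt V)$. Also, $e^{-L}\le s^2/m$, so
$$
Ve^{-L}\le\delta\le2L^2s^2V/m .
$$

Consider a step of size $s$ from $\eta_t$, conditionally on $\eta_t$, and let $a^{(t)}$ be its value of $a$. If $a^{(t)}\le1/(16L)$, Lemma 5 gives $\mathbb E\Delta\le C\delta$. Otherwise, we use that $\Delta_s$ is convex in $\xi$ by (12). Together with (2), this gives $\mathbb E\Delta\le s^2V\le a^{(t)}/2$. In both cases, (13) yields
$$
\mathbb EI(\eta_{t+1})\le(1-s)\mathbb EI(\eta_t)-\tfrac12\mathbb Ea^{(t)}+C\delta.\tag{18}
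$$

The first step has $\mathbb EI(\eta_1)\le V$, by the convexity of $I$ and (2) at $\gamma=1$. Let $T_0=\lceil T/2\rceil$. Iterating (18) gives
$$
\mathbb EI(\eta_{T_0})\le2Ve^{-L}+C\delta/s\le C\delta/s .
$$
The output is $\eta_{t+1}$, with $t$ uniform on $\{T_0,\dots,T-1\}$. Summing (18) over this range and using $sT\ge1$ gives $\mathbb Ea^{(t)}\le C\delta$ for this random $t$.

For any $0<\theta\le1/(16L)$,
$$
\begin{aligned}
\mathbb P\big(sR(\eta_{t+1})>2\theta\big)&\le\mathbb P(a^{(t)}>\theta)+\mathbb P(a^{(t)}\le\theta,\ \Delta'>\theta)\\
&\le C_0\delta/\theta,
\end{aligned}
$$
where $C_0$ is an absolute constant. The first line uses (14), and the second uses Markov's inequality and Lemma 5.

Choose $\theta=10C_0\delta\le80C_0L^4V/T^2$. This is at most $1/(16L)$ when $T\ge CL^3\sqrt V$ with $C$ large enough. With probability at least $0.9$, the error is then at most $2\theta/s\le CL^3V/(mT)$. ∎

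### D.4 Proof of Corollary 1

By Theorem 1 and Markov's inequality, $\lceil20V/\varepsilon\rceil$ rounds suffice. By Theorem 4, so do $\tilde{\mathcal O}(\sqrt V+V/(m\varepsilon))$ rounds. The smaller of the two gives the upper bound.

Suppose $T\le\min\{V/(4\varepsilon),\frac1{10}\sqrt{V/\Lambda}\}$. By Theorem 2, every algorithm has error at least $V/(2T)>\varepsilon$ with probability at least $\frac12$ on some instance. This gives the first term of the lower bound.

The second term is the classical two-point bound. Take the family $\mathcal N(\eta,1)$ and answers $X\sim\mathcal N(\eta^*,V)$, for which $v\equiv V$. Let $\eta^*=\pm\frac12\sqrt{V/(mT)}$ with a uniformly random sign. The optimal test of the sign errs with probability $\mathbb P(\mathcal N(0,1)>\frac12)>0.3$. An output without the correct sign has error at least $V/(8mT)$. Hence $T\ge V/(8m\varepsilon)$ is necessary. ∎
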